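# Hamiltonian MCMC for Rough Targets: Sharp Exponents for Verlet and Stratified Time Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when randomizing the time integrator improves Hamiltonian Monte Carlo (HMC) for targets whose log-density has an $s$-Hölder gradient, $0<s\le1$. For product targets on the $d$-dimensional torus, Metropolis-adjusted HMC with a stratified splitting integrator mixes from a warm start using $\tilde O(d^{1/(1+2s)})$ gradient evaluations, and no splitting integrator achieves a smaller exponent. For every $s<1$, HMC with Verlet integration is polynomially slower in the worst case, however its step size and its duration $T\le1$ are tuned or randomized. Behind this separation is a sharp estimate: up to a factor $h^{o(1)}$, the worst-case mean-square energy error of Verlet with step size $h$ is $Th^{1+2s}+T^2h^{\gamma}$, where $\gamma=\min\{\frac{4s}{1-s},\frac{1+5s}{2}\}$. In fixed dimension, with no product structure, the worst-case rejection probability of Verlet is $h^{\alpha+o(1)}$ with $\alpha=\min\{\frac{2s}{1-s},\frac{1+4s}{3},s+\frac12\}$, whereas the stratified integrator attains the optimal order $s+\frac12$. Thus randomization improves the exponent exactly when $s<1$ in high dimension, and exactly when $s<1/2$ in fixed dimension.

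## 1. Introduction

Hamiltonian Monte Carlo samples a distribution $\mu(dx)\propto e^{-U(x)}dx$ by drawing a Gaussian velocity and integrating Newton's equations numerically [13, 19]. In *adjusted* HMC the endpoint is accepted or rejected according to the energy error of the integrator. This error limits the step size, and so determines the cost.

This paper concerns *rough* targets, for which $\nabla U$ is only Hölder continuous with exponent $s\in(0,1]$. We find the worst-case energy error of the Verlet integrator and of a randomized integrator, and deduce a separation between the complexities of the two samplers.

No convexity is assumed. We work on the torus, so that roughness is the only difficulty and tails play no role. Dependence on dimension is studied on product targets, the usual benchmark of optimal scaling theory [3, 24]. The samplers do not use the product structure.

### 1.1. State of the Art

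For smooth product targets, Beskos, Pillai, Roberts, Sanz-Serna and Stuart showed that Verlet needs order $d^{1/4}$ steps per unit time to keep the acceptance probability away from zero [3]. Mixing guarantees with this exponent are available when the Hessian is Lipschitz in Frobenius norm [11, 25]. Vogrinc and Kendall showed that roughness changes the scaling exponents of random walk Metropolis and of the Metropolis-adjusted Langevin algorithm [24].

Shen and Lee brought randomized time integration to underdamped Langevin sampling [22]; see [6, 10] for the optimality and the dimension dependence of such schemes. The work closest to ours is that of Bou-Rabee and Marsden [5]. Their stratified Monte Carlo integrator evaluates the force at one uniformly distributed time in each step. For strongly convex $U$ with Lipschitz gradient, it improves the guarantee for unadjusted HMC from $d^{1/2}\varepsilon^{-1}$ to $d^{1/3}\varepsilon^{-2/3}$. They also construct randomized integrators that can be Metropolis-adjusted, and they name the analysis of adjusted HMC on rough targets as an open problem. Their comparison with Verlet is a comparison of upper bounds.

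For Lipschitz gradients, other algorithms now have much better oracle complexity [9, 20]. For Hölder gradients, the proximal sampler has a guarantee of order $L^{2/(1+s)}d^{s/(1+s)}$, where $L$ is the Hölder constant [14]. Products have $L\asymp d^{(1-s)/2}$, so this corresponds to $d^{1/(1+s)}$. Random *durations* are known to remove resonances with the periods of the exact flow [4]. None of these results answers the question raised by [5]: *for which rough targets is a randomized integrator actually better than Verlet, and by how much?*

### 1.2. Short Summary of Main Results

Let $F=-\nabla U$. One step of the *stratified splitting* draws $u\sim\operatorname{Uniform}(0,h)$ and sets
$$x'=x+hv+h(h-u)F(x+uv),\qquad v'=v+hF(x+uv).\tag{1}$$
This is the integrator of [5] with the weight $h^2/2$ replaced by $h(h-u)$, as in randomized midpoint methods [17, 22]. The change makes it volume-preserving, and hence adjustable.

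**Energy error.** For step size $h$ and duration $T\le1$, Theorem 7 identifies the worst-case mean-square energy error at equilibrium. It is of order $Th^{1+2s}$ for (1). For Verlet it is, up to a factor $h^{o(1)}$,
$$\Phi(h,T):=Th^{1+2s}+T^2h^{\gamma},\qquad \gamma:=\min\Big\{\frac{4s}{1-s},\frac{1+5s}{2}\Big\}.\tag{2}$$
Here and below, a fraction with denominator $1-s$ is $+\infty$ at $s=1$.

**Complexity.** On product targets, HMC with (1) mixes using $\tilde O(d^{1/(1+2s)})$ gradient evaluations (Theorem 10). This exponent is optimal among splitting integrators. Every tuning of adjusted Verlet needs $\tilde\Omega(d^{\beta})$ evaluations (Theorem 11), where
$$\beta:=\begin{cases}\dfrac{1-2s-s^2}{1-s-2s^2},&0<s\le\frac15,\\[2mm] \dfrac{3-s}{3+3s},&\frac15\le s\le\frac35,\\[2mm] \dfrac{2}{1+5s},&\frac35\le s\le1.\end{cases}\tag{3}$$
We have $\beta>1/(1+2s)$ for all $s<1$, and both exponents equal $1/3$ at $s=1$. If the duration is held fixed, Verlet needs $d^{1/\gamma}$ steps per trajectory, and this exponent diverges as $s\to0$.

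**Fixed dimension.** For arbitrary targets in a fixed dimension and $T=1$, the worst-case rejection probability of (1) is of order $h^{s+1/2}$. That of Verlet is $h^{\alpha+o(1)}$ (Theorem 14), where
$$\alpha:=\min\Big\{\frac{2s}{1-s},\ \frac{1+4s}{3},\ s+\frac12\Big\}.\tag{4}$$
The three regimes meet at $s=1/4$ and $s=1/2$.

Two effects compete in these exponents. While a Verlet trajectory depends stably on its initial state, the random velocity decorrelates the local errors, as random quadrature would. This is a discrete form of velocity averaging [15]. Related cancellations were used for exact flows by Champagnat and Jabin [8], and we measure stability through forces averaged along a path, in the spirit of Catellier and Gubinelli [7].

On the other hand, a rough force can lock a trajectory into resonance with the step size and then accelerate it steadily. This is the phase stability of particle accelerators [18], and one of our examples is a version of Chirikov's accelerator modes [12]. The main work is to show that the bounds produced by the two effects match.

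### 1.3. Organization of the Paper

Section 2 defines the algorithms and derives the theorems from six lemmas. Section 3 proves those lemmas.

## 2. HMC with Verlet and stratified time integration

### 2.1. Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $U\in C^1(\mathbb T^d)$, put $H(x,v)=U(x)+|v|^2/2$ and $\mu_{BG}=\mu\otimes\mathcal N(0,I_d)$. Trajectories are lifted to $\mathbb R^d$ when convenient.

The letter $m$ denotes a fixed dimension, and $\delta>0$ an arbitrarily small exponent. Constants $c,C$ may depend on $s,m,\delta$, but never on $U,d,h,T$. The symbols $\tilde O,\tilde\Omega$ hide such constants and logarithmic factors.

### 2.2. Definition of the Algorithms

The *drift* and the *kick* are the maps
$$\varphi^A_t(x,v)=(x+tv,v),\qquad \varphi^B_t(x,v)=(x,v+tF(x)).$$
A *splitting integrator* of duration $T\in(0,1]$ is a finite composition $\Theta$ of drifts and at least one kick, whose drift times add up to $T$. We require that the absolute values of the drift times add up to at most $10T$, and likewise for the kick times. The number $10$ is arbitrary. Each such $\Theta$ is a volume-preserving bijection, and each kick costs one gradient evaluation.

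With $T=nh$, *Verlet* is $(\varphi^B_{h/2}\circ\varphi^A_h\circ\varphi^B_{h/2})^n$, which has $n+1$ kicks after merging. The *stratified splitting* is the composition of $n$ steps $\varphi^A_{h-u}\circ\varphi^B_h\circ\varphi^A_u$ with independent $u\sim\operatorname{Uniform}(0,h)$; each step is (1).

**Definition 1 (HMC).** A *tuning* is a probability law on splitting integrators that is invariant under reversing the order of the factors. A transition from $x$ draws $\Theta$ from the tuning and, independently, $v\sim\mathcal N(0,I_d)$. It computes $(x',v')=\Theta(x,v)$ and $\Delta H=H(x',v')-H(x,v)$. Unadjusted HMC moves to $x'$. Adjusted HMC moves to $x'$ with probability $\min(1,e^{-\Delta H})$, and otherwise stays at $x$. The *cost* of a run is its expected number of kicks.

A *Verlet tuning* is any law on pairs $(h,n)$ with $nh\le1$. This includes random step sizes, random durations, and the Metropolis-adjusted Langevin algorithm. The randomized two-stage scheme of [5, Appendix A] is also a tuning.

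If $\mathcal S(x,v)=(x,-v)$ and $\Theta^{\rm rev}$ is the reversed composition, then $\Theta^{-1}=\mathcal S\Theta^{\rm rev}\mathcal S$. Hence $(\Theta,z)\mapsto(\Theta^{\rm rev},\mathcal S\Theta z)$ is an involution that preserves the product of the tuning and Lebesgue measure. Adjusted HMC is therefore $\mu$-reversible [23].

Define the rejection probability and the Hellinger form of the mean-square energy error by
$$\mathcal R=E(1-e^{-\Delta H})^+,\qquad \mathcal D=\tfrac12E(1-e^{-\Delta H/2})^2,$$
where $(x,v)\sim\mu_{BG}$ and any randomness of $\Theta$ is averaged. Volume preservation gives $Ee^{-\Delta H}=1$. So, for a deterministic $\Theta$,
$$\mathcal R=\tfrac12E|1-e^{-\Delta H}|,\qquad 1-\mathcal D=Ee^{-\Delta H/2},\qquad \mathcal D\le\mathcal R\le\sqrt{2\mathcal D}.\tag{5}$$
If moreover the target is a product whose factors have errors $\mathcal D_a$, then
$$1-\mathcal D=\prod_a(1-\mathcal D_a).\tag{6}$$

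### 2.3. Assumptions

**Assumption 2.** Fix $s\in(0,1]$. The potential belongs to one of two classes.

- $\mathcal C_s^m$ consists of all $U\in C^1(\mathbb T^m)$ with $|F|\le1$ and $|F(x)-F(y)|\le|x-y|^s$.
- $\mathcal P_s^d$ consists of all $U(x)=\sum_{a=1}^dU_a(x_a)$ with $U_a\in\mathcal C_s^1$.

For $U\in\mathcal C_s^m$, the density of $\mu$ lies between $c$ and $C$. We never use the exact Hamiltonian flow, whose trajectories need not be unique when $s<1$.

### 2.4. Mean-Square Energy Error

We begin with the upper bounds.

**Lemma 3 (Stratified splitting).** *For $U\in\mathcal C_s^m$, the stratified splitting satisfies*
$$E[\Delta H^2\mid x,v]\le C(1+|v|)^4\,Th^{1+2s}.$$
*Both it and Verlet satisfy*
$$|\Delta H|\le C\min\{1+|v|,\ h^s(1+|v|)^2\}.\tag{7}$$

**Lemma 4 (Verlet).** *Let $U\in\mathcal C_s^m$, $h\le c$, and $\Omega=\mathbb T^m\times\{|v|\le\log(1/h)\}$. Then Verlet satisfies*
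$$\int_\Omega\Delta H^2\,dx\,dv\le Ch^{-\delta}\Phi(h,T).$$
*If $T=1$, it also satisfies*
$$\int_\Omega|\Delta H|\,dx\,dv\le Ch^{\alpha-\delta}.$$

The next two lemmas give lower bounds in one dimension. They transfer to $\mathcal C_s^m$ by letting $U$ depend on one coordinate only.

**Lemma 5 (All splitting integrators).** *For each $\ell=\pi2^{-i}$, $i\in\mathbb N$, there is a random potential in $\mathcal C_s^1$ with the following property. If a splitting integrator has duration $T$ and $n$ kicks, and $T/(16n)\le\ell\le T/(8n)$, then*
$$P\big(|\Delta H|\ge c\,\ell^{1+s}\sqrt n\big)\ge c.$$
*The probability is over the potential and $(x,v)\sim\mu_{BG}$.*

**Lemma 6 (Resonance).** *Let $s<1$. There is a constant $C_0$ such that, for every $\bar h\le1/C_0$, there are two potentials in $\mathcal C_s^1$ on which Verlet behaves as follows for all $h\in[0.93\bar h,\bar h]$ and $T=nh\le1$.*

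*(a) On the first, if $T\ge C_0h$, then $P(\Delta H\ge cTh^{2s/(1-s)})\ge c$.*

*(b) On the second, if $T\ge C_0h^{(1-s)/2}$, then $P(\Delta H\ge cTh^{s})\ge ch^{(1+s)/2}$.*

**Theorem 7 (Sharp energy error).** *Let $T=nh\le1$. The stratified splitting satisfies*
$$cTh^{1+2s}\le\sup_{U\in\mathcal C_s^m}\mathcal D\le CTh^{1+2s},$$
*and Verlet satisfies*
$$c\,\Phi(h,T)\le\sup_{U\in\mathcal C_s^m}\mathcal D\le Ch^{-\delta}\Phi(h,T).$$

*Proof.* By (7), $\mathcal D\le CE[\Delta H^2e^{C|v|}]$. The upper bounds follow from Lemmas 3 and 4, since the complement of $\Omega$ contributes less than any power of $h$. They are trivial for $h\ge c$.

Lemma 5 gives the lower bound $cTh^{1+2s}$ for both integrators. Lemma 6 gives $cT^2h^{4s/(1-s)}$ and $cT^2h^{(1+5s)/2}$ for Verlet. Whenever a hypothesis of Lemma 6 fails, the corresponding term is at most $CTh^{1+2s}$. ∎

**Remark 8.** At $s=1$ we have $\Phi\asymp Th^3$. So for Lipschitz gradients, the energy error of Verlet at equilibrium has the same order $3/2$ as that of the randomized scheme. This does not conflict with the first-order accuracy of Verlet discussed in [5], which makes no use of cancellations due to a random initial state.

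### 2.5. Total Variation Complexity

For the upper bounds we use the following tuning. Given a small $h$, let
$$n_0=\lfloor1/(4h)\rfloor,\qquad n_{j+1}=\lceil n_j^2h\rceil,\tag{8}$$
and stop at the first $J$ with $n_J=1$. The number of steps is drawn uniformly from $\{n_0,\dots,n_J\}$. The durations $t_j=n_jh$ satisfy $t_j^2\le t_{j+1}\le\max(h,2t_j^2)$, so $J\le\log_2\log_2(1/h)+1$.

For a realization $\Theta$, define
$$\mathsf Kg(x)=E_v\big[e^{-\Delta H/2}g(x')\big].$$
By volume preservation, the $L^2(\mu_{BG})$ norm of $e^{-\Delta H/2}g(x')$ equals $\|g\|:=\|g\|_{L^2(\mu)}$. Hence $\mathsf K$ is a contraction of $L^2(\mu)$.

**Lemma 9 (Contractivity in one coordinate).** *Let $U\in\mathcal C_s^1$ and $h\le c$, and use either integrator with the tuning (8). Then, with $\kappa=(\log(1/h))^{-C}$,*
$$E\|\mathsf Kg\|^2\le(1-\kappa)^2\|g\|^2\qquad\text{whenever }\mu(g)=0.$$

**Theorem 10 (Complexity guarantee).** *Let $U\in\mathcal P_s^d$, $\varepsilon\in(0,1/2)$ and $M\ge1$. With the tuning (8) and a step size that does not depend on $U$, the following hold.*

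*(i) From any $\nu$ with $\chi^2(\nu\,|\,\mu)\le M^2$, adjusted HMC with the stratified splitting comes within total variation distance $\varepsilon$ of $\mu$ at cost $\tilde O\big((M^2d/\varepsilon^2)^{1/(1+2s)}\big)$.*

*(ii) With Verlet, the same holds at cost $C(M^2d/\varepsilon^2)^{1/\gamma+\delta}$.*

*(iii) From the uniform distribution, unadjusted HMC with the stratified splitting comes within $\varepsilon$ of $\mu$ at cost $\tilde O\big((d/\varepsilon^2)^{1/(1+2s)}\big)$.*

*Proof.* Put $\sigma^2=2\max_a\mathcal D_a$, and note that $\mathsf K=\bigotimes_a\mathsf K^{(a)}$. Given $|f|\le1$, let $f_j$ result from applying $j$ independent copies of $\mathsf K$ to $f$. Let $Q_a$ be the projection onto functions with zero mean in coordinate $a$. The other tensor factors are contractions that commute with $Q_a$, so
$$\|Q_af_j\|\le\|\mathsf K^{(a)}Q_af_{j-1}\|+\|\mathsf K^{(a)}1-1\|.$$
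Applying Lemma 9 with the other coordinates frozen, and iterating, gives
$$(E\|Q_af_N\|^2)^{1/2}\le e^{-\kappa N}+N\sigma.$$
By the Efron–Stein inequality, the standard deviation under $\mu$ of $(E\mathsf K)^Nf=Ef_N$ is at most $\sqrt d\,(e^{-\kappa N}+N\sigma)$.

Let $\mathsf P$ be the adjusted kernel. For $|f|\le1$,
$$|\mathsf Pf-(E\mathsf K)f|(x)\le3E\big[\,|1-e^{-\Delta H/2}|\;\big|\;x\big].$$
By (6), applied conditionally on $\Theta$, the right side has $L^2(\mu)$ norm at most $3\sqrt d\,\sigma$. Now telescope $\mathsf P^N-(E\mathsf K)^N$, using that $\mathsf P$ contracts $L^\infty$ and $E\mathsf K$ contracts $L^2$. Since $\mu\mathsf P=\mu$, Cauchy–Schwarz yields
$$\mathrm{TV}(\nu\mathsf P^N,\mu)\le M\sqrt d\,(e^{-\kappa N}+4N\sigma).$$
Take $N=\lceil\kappa^{-1}\log(2M\sqrt d/\varepsilon)\rceil$, and use Theorem 7 to choose $h$ so that $8M\sqrt d\,N\sigma\le\varepsilon$. The cost is at most $N/h$. This proves (i) and (ii).

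For (iii), condition on the integrators, so that the law of the chain remains a product. In each coordinate, the density $\rho$ relative to the target factor is updated by
$$\mathsf K'\rho=E_v[e^{-\Delta H}\rho(x')],$$
computed with $\Theta^{\rm rev}$. By Cauchy–Schwarz and (7), $\|\mathsf K'-\mathsf K\|\le Ch^s$. By Lemma 3, $E\|\mathsf K'1-1\|^2\le Ch^{1+2s}$. Thus $q_j=(E\|\rho_j-1\|^2)^{1/2}$ satisfies $q_0\le C$ and
$$q_j\le(1-\kappa+Ch^s)q_{j-1}+Ch^{s+1/2}.$$
Relative entropy is additive over coordinates and bounded by $\chi^2$. For small $h$, Pinsker's inequality therefore bounds the distance to $\mu$ by $C\sqrt d\,(e^{-\kappa N/2}+h^{s+1/2}/\kappa)$. This gives (iii). ∎

**Theorem 11 (Optimality and separation).** *Let $d\ge C$. For every tuning there are $U\in\mathcal P_s^d$ and an initial law $\nu\le2\mu$ such that adjusted HMC needs cost at least*
$$c\,(d/\log^3d)^{1/(1+2s)}$$
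*to come within total variation distance $1/8$ of $\mu$. For every Verlet tuning, the bound improves to $c\,(d/\log^3d)^{\beta}$.*

*Proof.* Set $U_1=0$, and divide the other coordinates into $O(\log d)$ groups of size at least $cd/\log d$. For each $\ell=\pi2^{-i}\ge1/(32d)$, fill one group with independent copies of the potential in Lemma 5. If $s<1$, then for each $\bar h=0.93^i/C_0\ge1/d$, fill two groups with the two potentials in Lemma 6.

Fix an integrator with $n$ kicks, or with $n$ steps in the case of Verlet, and put $h=T/n$. Let $\Psi=Th^{1+2s}$ and $\theta=1/(1+2s)$ in general, and $\Psi=\Phi(h,T)$ and $\theta=\beta$ for Verlet. With $\eta=\log^3d/d$, we claim that
$$T^2E_U(1-\mathcal R)\le Cn\,\eta^\theta.\tag{9}$$

Since $T^2/n=Th$, this is clear if $h<1/d$. Otherwise, as in the proof of Theorem 7, one of the groups has $E_U\mathcal D_a\ge c\Psi$. By (5) and (6),
$$E_U(1-\mathcal R)\le\exp(-cd\Psi/\log d).$$
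This gives (9) when $\Psi\ge\eta$.

Suppose that $\Psi<\eta$. Since $T\le1$, we have $Th\le(Th^{1+2s})^{1/(1+2s)}$, which settles the general case. For Verlet with $\gamma\ge2$, use $Th\le(T^2h^\gamma)^{1/\gamma}$. For Verlet with $\gamma\le2$, put $b=2s/(2+4s-\gamma)\le1/2$, and use
$$Th=(Th^{1+2s})^{1-2b}(T^2h^\gamma)^b\le\eta^{1-b}.$$
The exponents $1/\gamma$ and $1-b$ are those in (3). This proves (9).

Average (9) over the tuning, and select a realization of $U$ for which $\sigma^2:=E[T^2(1-\mathcal R)]\le CE[n]\eta^\theta$. Take $d\nu=(1+\cos x_1)\,d\mu$.

The other coordinates are then stationary, and acceptance does not depend on $(x_1,v_1)$. After $N$ transitions, the displacement of the first coordinate is independent of its starting point and has second moment $N\sigma^2$. The mean of $\cos x_1$ is therefore at least $\frac12(1-N\sigma^2/2)$. A distance of at most $1/8$ forces $N\sigma^2\ge1$, so $NE[n]\ge c\eta^{-\theta}$. ∎

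**Remark 12.** For $s\ge3/5$ we have $\beta=1/\gamma$, so Theorems 10 and 11 determine the mixing exponent of Verlet. For $s<3/5$ we do not prove a matching mixing bound. The exponent $\beta$ is nevertheless attained in the sense of optimal scaling. Take $h=d^{-1/(2+4s-\gamma)-\delta}$ and $n=\lfloor h^{2s-\gamma}\rfloor$. Then Theorem 7, (5) and (6) give $\mathcal R\to0$, while the cost per unit of squared duration is $n/T^2=d^{\beta+O(\delta)}$.

### 2.6. Rejection Probability in Fixed Dimension

The resonant trajectories in Lemma 6(b) are rare. They matter in high dimension because some coordinates will find them. To raise the rejection probability in fixed dimension, many resonances must coexist without destroying one another.

**Lemma 13 (Coexisting resonances).** *Let $s<1/2$ and $h=1/n\le c$. There is a potential in $\mathcal C_s^1$ on which $n$ Verlet steps satisfy*
$$P\big(\Delta H\ge ch^{(1+4s)/3}\big)\ge ch^\delta.$$

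**Theorem 14 (Sharp rejection rates).** *Let $T=1$ and $h=1/n$. The stratified splitting satisfies*
$$ch^{s+1/2}\le\sup_{U\in\mathcal C_s^m}\mathcal R\le Ch^{s+1/2},$$
*and the lower bound holds for every random splitting integrator with $n$ kicks. Verlet satisfies*
$$ch^{\alpha+\delta}\le\sup_{U\in\mathcal C_s^m}\mathcal R\le Ch^{\alpha-\delta}.$$

*Proof.* The upper bounds follow from $\mathcal R\le E\min(1,|\Delta H|)$ and Lemmas 3 and 4. By (5), Lemma 5 gives the lower bound of order $s+1/2$. Lemmas 6(a) and 13 supply the other two exponents in (4). ∎

## 3. Proofs

### 3.1. Proof of the Bound for the Stratified Splitting

*Proof of Lemma 3.* Expanding (1) shows that the energy error of one step is
$$\int_0^hv\cdot\big(F(x+uv)-F(x+tv)\big)\,dt+h\Big(u-\frac h2\Big)|F(x)|^2+O\big(h^{2+s}(1+|v|)\big).$$
The first two terms have mean zero given $(x,v)$, and are $O(h^{1+s}(1+|v|)^2)$. The velocity changes by at most one along the trajectory. Orthogonality of martingale increments now gives the first claim.

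For Verlet, let $(y_i,v_i)$ be the iterates, and put $w_i=v_i-\frac h2F(y_i)$. Then
$$w_{i+1}=w_i+hF(y_i),\qquad y_{i+1}=y_i+hw_{i+1}.\tag{10}$$
Substituting into $H$ gives
$$\Delta H=\sum_{i=0}^{n-1}\Big[U(y_{i+1})-U(y_i)+\frac h2\big(F(y_i)+F(y_{i+1})\big)\cdot w_{i+1}\Big]+\frac{h^2}8\big(|F(y_n)|^2-|F(y_0)|^2\big).\tag{11}$$
Each summand is $O(|hw_{i+1}|^{1+s})$. Adding the one-step bounds gives the second estimate in (7) for both integrators. The first follows from $|v'-v|\le1$ and the bounded oscillation of $U$. ∎

### 3.2. Averaging along Stable Orbits

In this subsection and the next, norms of vectors and arrays are summed over components. An *interval* $I\subset\{0,\dots,n\}$ is a set of consecutive integers, and $\tau_I=h\,\#I\le2$. For scalar sequences, define
$$[g]_I=\max_{\text{intervals }J\subset I}\Big|h\sum_{i\in J}g_i\Big|,\qquad \|Z\|_I=\max_{i\in I}|Z_i|+\sum_{i,i+1\in I}|Z_{i+1}-Z_i|.$$
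The second norm is submultiplicative, and summation by parts gives $[gZ]_I\le[g]_I\|Z\|_I$.

For a trigonometric polynomial $f$ and a sequence $y$, put
$$N_r(f;y,I)=\sum_{\mathbf a\in\mathbb N_0^m}\frac{r^{|\mathbf a|}}{\mathbf a!}\,[\partial^{\mathbf a}f(y)]_I.$$
This quantity is increasing and subadditive in $I$. Taylor expansion gives
$$N_r(f;y+Z,I)\le N_{r+\|Z\|_I}(f;y,I).\tag{12}$$
Comparing coefficients gives
$$r^qN_r(\nabla^qf;y,I)\le N_{2r}(f;y,I),\qquad q=1,2.\tag{13}$$

Let $G$ be a vector field whose components are trigonometric polynomials. A *$G$-orbit* solves (10) with $G$ in place of $F$, and $(y_i,w_i)$ is its *state* at $i$. We measure sets of orbits by the Lebesgue measure of their states at any one index; the choice of index does not matter. A sequence $y$ is *$r$-stable on $I$* if
$$\tau_IN_r(\nabla G;y,I)\le1/8.$$
This property passes to subintervals.

**Lemma 15 (Stability).** *Let $y$ solve (10) with force $G(y_i)+e_i$, and let it be $r$-stable on $I$. Let $y+Z$ be the $G$-orbit whose state at $a\in I$ differs from that of $y$ by $(\xi,\eta)\in\mathbb C^{2m}$. Suppose that*
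$$\rho:=|\xi|+2\tau_I|\eta|+2\tau_I[e]_I\le r/4.$$
*Then $\|Z\|_I\le4\rho/3$, the two velocities differ by at most $\rho/\tau_I$ on $I$, and $y+Z$ is $r/2$-stable on $I$. Moreover, for $j\in I$ with $j>a$,*
$$\partial_\eta Z_j=(j-a)h\,(\mathrm{Id}+E_j),\qquad \|E_j\|_{\ell^1\to\ell^1}\le1/3.\tag{14}$$

*Proof.* Summing (10) twice, forwards and backwards from $a$, gives
$$Z_i=\xi+(i-a)h\eta+\mathcal G\big(G(y+Z)-G(y)-e\big)_i.$$
Here $\mathcal G$ is the double summation operator, which satisfies $\|\mathcal Gg\|_I\le2\tau_I[g]_I$ and $|(\mathcal Gg)_i|\le|i-a|h\,[g]_I$.

By (12), whenever $\|Z\|_I,\|Z'\|_I\le r$,
$$[G(y+Z)-G(y+Z')]_I\le\|Z-Z'\|_I/(8\tau_I).$$
So the right side of the equation for $Z$ is a $1/4$-contraction of the ball of radius $r$. Its fixed point is the orbit, and $\|Z\|_I\le4\rho/3$. The velocity bound follows by summing once, and stability follows from (12).

For (14), put $u=(j-a)h$ and differentiate with respect to one component of $\eta$. On the interval from $a$ to $j$, the derivative has norm at most $\frac43\cdot2u$. The term containing $\mathcal G$ therefore contributes at most $u\cdot(8u/3)/(8\tau_I)\le u/3$ at index $j$. ∎

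From now on $b=\lceil h^{-\delta}\rceil$, and $h$ is small enough that $b\ge8$.

**Lemma 16 (Averaging).** *Let $f$ be a real trigonometric polynomial whose frequencies have Euclidean length at least $1/(2\ell)$. Let $r=b^2\ell$ and $R\ge1$. Let $S(I,r,R)$ be the set of $G$-orbits that are $r$-stable on $I$ and satisfy $|w_i|\le R$ there. Then, with $C$ independent of $G$, $\ell$ and $R$,*
$$\int_{S(I,r,R)}\Big|h\sum_{i\in I}f(y_i)\Big|^2\le CR^m(r+bh)\,\tau_I\,\|f\|_2^2.$$

*Proof.* Starting from $I$, split every interval $J$ with $\tau_J>r+bh$ into $b$ consecutive children whose sizes differ by at most one. There are at most $1/\delta+2$ generations. For $J$ in generation $g$, put
$$S_J=S(J,2^{-g}r,R+g),\qquad \mathcal I(J)=\int_{S_J}\Big|h\sum_{i\in J}f(y_i)\Big|^2.$$
If $J$ is not split, volume preservation gives
$$\mathcal I(J)\le CR^m\tau_J^2\|f\|_2^2\le CR^m(r+bh)\tau_J\|f\|_2^2.$$

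Suppose that $J$ is split, and write $\tau=\tau_J>r$. Give states the norm $|\xi|+2\tau|\eta|$. By mollification, choose a function $0\le\chi\le1$ of the state at $\min J$ which equals one on $S_J$, is supported within distance $2^{-g}r/5$ of $S_J$, and has $q$-th derivatives at most $C_qr^{-q}$ in this norm. By Lemma 15, $\chi$ is supported in $S(J,2^{-g-1}r,R+g+1)$. This set is contained in $S_{J'}$ for every child $J'$.

Let $i<j$ lie in children that are neither equal nor adjacent, so that $u=(j-i)h\ge\tau/(2b)$. Use the state $(y_i,w_i)$ as the variable of integration. Around each point of the support of $\chi$, apply Lemma 15 with $a=i$ on a complex ball of radius $2^{-g-3}r$. The orbit is an entire function of its state, so Cauchy's estimates give
$$|\nabla_{w_i}^q\chi|+|\nabla_{w_i}^q(\mathrm{Id}+E_j)^{-1}|\le C_q(\tau/r)^q.$$

Let $M=\lceil1/\delta\rceil$, and write $f=\Delta^Mf_M$ with $\|f_M\|_2\le(2\ell)^{2M}\|f\|_2$. By (14), every smooth $\phi$ satisfies
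$$(\nabla\phi)(y_j)=u^{-1}(\mathrm{Id}+E_j)^{-\top}\nabla_{w_i}\big(\phi(y_j)\big).$$
Integrate by parts $2M$ times in $w_i$, with $y_i$ fixed. Cauchy–Schwarz and volume preservation then give
$$\Big|\int\chi\,f(y_i)f(y_j)\Big|\le CR^m\Big(\frac{\tau\ell}{ru}\Big)^{2M}\|f\|_2^2\le CR^mh\,\|f\|_2^2.$$

Bounding the contributions of equal or adjacent children by Cauchy–Schwarz, we obtain
$$\mathcal I(J)\le\int\chi\,\Big|h\sum_{i\in J}f(y_i)\Big|^2\le3\sum_{J'}\mathcal I(J')+CR^mh\,\tau_J^2\|f\|_2^2.$$
Iterating over the boundedly many generations finishes the proof. ∎

### 3.3. Proof of the Upper Bounds for Verlet

The idea is to cut the trajectory, separately for each frequency of the force, into pieces on which Lemma 16 applies, and then to count the pieces.

*Proof of Lemma 4.* Write $X\lessapprox Y$ for $X\le Ch^{-C'\delta}Y$, with $C'$ independent of $\delta$. Norms of random quantities are taken over $\Omega$ with Lebesgue measure, and $|\Omega|\lessapprox1$. On $\Omega$, the Verlet velocities satisfy $\|w\|_{\{0,\dots,n\}}\le R:=C\log(1/h)$.

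Subtract the mean of $U$, and take a smooth Littlewood–Paley decomposition $U=\sum_{k\ge0}U_k$. Put $\ell_k=2^{-k}$ and $F_k=-\nabla U_k$. The frequencies of $F_k$ lie between $1/(2\ell_k)$ and $2/\ell_k$, and
$$\|F_k\|_\infty\le C\ell_k^s,\qquad\|U_k\|_\infty\le C\ell_k^{1+s}.$$
Along the Verlet orbit $y$, define
$$a_k(I)=N_{2\ell_k}(F_k;y,I),\qquad A_j(I)=\sum_k\min(1,\ell_j/\ell_k)\,a_k(I).$$
Bernstein's inequality gives $a_k(I)\le C\ell_k^s\tau_I$.

*Step 1: good intervals.* Form a binary tree of intervals by repeatedly halving $\{0,\dots,n\}$. It has $L\le C\log(1/h)$ generations. Call a tree interval *$j$-good* if it is a singleton or if
$$\tau_IA_j(I)\le b^{-3}\ell_j.\tag{15}$$
Otherwise call it *$j$-bad*. Descendants of a $j$-good interval are $j$-good, and a $j$-good interval is $k$-good for all $k\le j$. Set
$$B_j^2=\sum_{I\ j\text{-good}}a_j(I)^2.$$
We claim that
$$\|B_j\|_2\lessapprox T^{1/2}(\ell_j+h)^{1/2}\ell_j^s.\tag{16}$$

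Singletons contribute at most $CTh\ell_j^{2s}$ to $B_j^2$. For the other intervals, put $r=2b^2\ell_j$ and $G=\sum_{\ell_k\ge r}F_k$. If (15) holds, then (13) gives
$$\tau_IN_r(\nabla G;y,I)\le\frac{\tau_IA_j(I)}{\ell_j}\le\frac18,\qquad \tau_I[(F-G)(y)]_I\le\frac r{\ell_j}\,\tau_IA_j(I)\le\frac{2\ell_j}b.$$
Let $\bar y$ be the $G$-orbit that has the same state as $y$ at $\min I$. By Lemma 15, $\|\bar y-y\|_I\le\ell_j$ and $\bar y$ is $b^2\ell_j$-stable on $I$. Its velocities are at most $R+C$, because $|G|\le C$. By (12), $a_j(I)\le N_{3\ell_j}(F_j;\bar y,I)$.

Every subinterval of $I$ is a disjoint union of at most $2L$ tree intervals. So for scalar $f$,
$$[f(\bar y)]_I^2\le2L\sum_{\text{tree intervals }J\subset I}\Big|h\sum_{i\in J}f(\bar y_i)\Big|^2.$$
The map $(x,v)\mapsto\bar y$ preserves measure, so we may apply Lemma 16 to each component of each $\partial^{\mathbf a}F_j$. The series defining $N_{3\ell_j}$ converges in $L^2$, since $\|\partial^{\mathbf a}F_j\|_2\le C(2/\ell_j)^{|\mathbf a|}\ell_j^s$. The result is
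$$\int_\Omega\mathbf 1_{\{I\ j\text{-good}\}}\,a_j(I)^2\lessapprox(\ell_j+h)\,\tau_I\,\ell_j^{2s}.$$
Summing over the tree proves (16).

*Step 2: the energy error.* The maximal $j$-good intervals partition $\{0,\dots,n\}$. Let $p_j$ be their number. It is nondecreasing in $j$, at most $n+1$, and equal to one plus the number of $j$-bad intervals. By subadditivity and Cauchy–Schwarz,
$$a_k:=a_k(\{0,\dots,n\})\le p_k^{1/2}B_k.$$

For a given orbit, the sum in (11) is linear in $U$. The contribution of $U_k$ is at most $2\|U_k\|_\infty+CRa_k$. When $\ell_k\ge Rh$, we use instead the remainder of the trapezoidal rule, which writes this contribution as
$$-\frac{h^3}2\int_0^1t(1-t)\sum_i\nabla^3U_k(y_i+thw_{i+1})[w_{i+1}^{\otimes3}]\,dt.$$
By (12) and (13), its modulus is at most $CR^3(h/\ell_k)^2a_k$. Therefore
$$|\Delta H|\lessapprox h^{1+s}+\sum_k\min(1,h/\ell_k)^2\,p_k^{1/2}B_k.\tag{17}$$

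*Step 3: the $L^2$ bound.* We always have $A_j(I)\le C(j+1)\ell_j^s\tau_I$. So a $j$-bad interval has $\tau_I^2\ge cb^{-3}\ell_j^{1-s}/(j+1)$, and
$$p_j\lessapprox1+T\min\{h^{-1},(j+1)\ell_j^{(s-1)/2}\}.$$
Inserting this and (16) into (17) gives
$$\|\Delta H\|_2\lessapprox T^{1/2}h^{s+1/2}+Th^{(1+5s)/4}+T\sum_{\ell_k\le h}(k+1)\min\{\ell_k^s,\ h^{1/2}\ell_k^{(5s-1)/4}\}.$$
Up to logarithms, the last sum is dominated by $\ell_k\asymp h$ if $s\ge1/5$, and by $\ell_k\asymp h^{2/(1-s)}$ if $s\le1/5$. In both cases it is $\lessapprox h^{\gamma/2}$. This proves the first claim.

*Step 4: the $L^1$ bound.* Let $T=1$. We now use the cancellation in (16) to improve the count of pieces itself.

Let $\mathcal M_j$ be the family of minimal $j$-bad intervals. They are disjoint, and $p_j\le1+L\,\#\mathcal M_j$. Each of them violates (15), so Cauchy–Schwarz gives
$$b^{-3}\ell_j(\#\mathcal M_j)^2\le\Big(\sum_{I\in\mathcal M_j}\tau_I\Big)\Big(\sum_{I\in\mathcal M_j}A_j(I)\Big)\le2\sum_{I\in\mathcal M_j}A_j(I).$$
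Each $I\in\mathcal M_j$ is a union of maximal $(j\vee k)$-good intervals, and these are $k$-good. Hence $\sum_{I\in\mathcal M_j}a_k(I)\le p_{j\vee k}^{1/2}B_k$, and
$$\ell_jp_j^2\lessapprox\ell_j+\sum_k\min(1,\ell_j/\ell_k)\,p_{j\vee k}^{1/2}B_k.\tag{18}$$

Let $\Lambda=\sup_{\ell_j\le h}\ell_jp_j^2$, which is finite. For every $j$,
$$p_j^{1/2}\le C\min\{\Lambda^{1/4}(\ell_j\wedge h)^{-1/4},\ h^{-1/2}\}.$$
With $\ell_*=\max(h^{2/(1-s)},h^4)$, define
$$X=\sum_{\ell_k\ge\ell_*}\frac{(\ell_k\wedge h)^{3/4}}{\ell_k}B_k,\qquad X'=\sum_{\ell_k\ge\ell_*}\frac{(\ell_k\wedge h)^{7/4}}{\ell_k^2}B_k,\qquad Y=h^{-1/2}\sum_{\ell_k<\ell_*}B_k.$$
Then (18) gives $\Lambda\lessapprox h+\Lambda^{1/4}X+Y$. By Young's inequality and (17),
$$\Lambda\lessapprox h+X^{4/3}+Y,\qquad|\Delta H|\lessapprox h^{1+s}+\Lambda^{1/4}X'+Y.\tag{19}$$
Moreover, (16) gives
$$\|X'\|_2\lessapprox h^{s+1/4}+h^{1/2}\ell_*^{s-1/4},\qquad\|X\|_2\lessapprox h^{3/4}+h^{s+1/4}+h^{1/2}\ell_*^{s-1/4},\qquad\|Y\|_2\lessapprox\ell_*^s.$$

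If $s\le1/2$, then $h^{1/2}\ell_*^{s-1/4}=\ell_*^{3s/4}$. So $\|X\|_2+\|X'\|_2\lessapprox h^{3\alpha/4}$ and $\|Y\|_2\lessapprox h^\alpha$. By (19) and Hölder's inequality, first $\|\Lambda\|_1\lessapprox h^\alpha$, and then $\|\Delta H\|_1\lessapprox h^\alpha$.

If $s\ge1/2$, then $\|X\|_2\lessapprox h^{3/4}$, $\|X'\|_2\lessapprox h^{s+1/4}$ and $\|Y\|_2\lessapprox h^2$. Now (19) gives $\|\Lambda\|_1\lessapprox h$, and then $\|\Delta H\|_1\lessapprox h^{s+1/2}$. Since $\delta$ is arbitrary, the lemma follows. ∎

### 3.4. Proofs of the Lower Bounds

The first proof adapts Bakhvalov's lower bound for randomized quadrature [1].

*Proof of Lemma 5.* Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$. Let $\varsigma_0,\dots,\varsigma_{2^i-1}$ be independent uniform signs, extended to all integers by $\varsigma_{j+2^i}=-\varsigma_j$. Set
$$F(x)=c_0\ell^s\sum_j\varsigma_j\psi(x/\ell-j).$$
This force is periodic with mean zero. For small $c_0$, it comes from a potential in $\mathcal C_s^1$ and satisfies $|F|\le1/200$.

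Since the density of $\mu$ is bounded below, it suffices to prove the bound for each fixed $x$ and $v\in[1,2]$. Then $x'-x\in[T/2,5T/2]$. So the arc from $x$ to $x'$ contains at least $2n$ whole cells of length $\ell$, and no pair of antipodal points.

The kicks reveal at most $n$ signs. These determine $(x',v')$, and the other signs remain independent and uniform. Choose $n$ cells of the arc with unrevealed signs, and condition on all other signs. Then $\Delta H$ is a constant plus $c_0\ell^{1+s}\int\psi$ times a sum of $n$ independent signs. Symmetry and the Paley–Zygmund inequality give the claim. ∎

The potentials in Lemma 6 are rows of identical quadratic wells. A resonant orbit lands on the accelerating side of a well at every step.

*Proof of Lemma 6.* Fix a smooth odd $\psi$ supported in $(-1/2,1/2)$, with $\psi(z)=-z$ for $|z|\le2/5$. Given sites $\sigma_j\in[0,6]$ at mutual distance at least $\ell$, put
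$$F(x)=K\ell\sum_j\psi\big((x-\sigma_j)/\ell\big),\qquad K\ell^{1-s}=c_0.$$
For small $c_0$ and $\ell$, this is the force of a potential in $\mathcal C_s^1$ with $|U|\le CK\ell^2$. We choose the sites, and a family of itineraries $i\mapsto j(i)$, as follows.

- **(a)** Let $K=3.5/\bar h^2$, $\sigma_j=\ell j$ and $\Gamma=\ell$. Take $j(i)=j_0+pi+i(i+1)/2$, for all integers $j_0,p$ such that $\ell j_0$ and $\ell p/h$ lie in $[1,2]$.
- **(b)** Let $\ell=\bar h$, $\Gamma=\bar h^2K\ell/4$ and $\sigma_j=\bar hj+\Gamma j^2/2$ for $j\ge0$. Take $j(i)=j_0+i$, for all $j_0$ with $\sigma_{j_0}\in[1,2]$.

In both cases, for small $\bar h$, the sequence $\sigma_{j(i)}$ has initial speed in $[1,2]$, stays in $[0,5]$ for $i\le n$, and has constant second difference $\Gamma$. Also $\ell\le\bar h$ and $\Gamma/h^2\asymp K\ell$. Put $q=h^2K\le3.5$ and $z_*=-\Gamma/q$. Then $|z_*|\le\ell/3$.

Write $y_i=\sigma_{j(i)}+z_*+z_i$, with $y_{-1}=y_0-hw_0$. As long as $|z_i|\le\ell/15$, (10) is exactly
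$$z_{i+1}-2z_i+z_{i-1}=-qz_i.$$
This recursion conserves the positive definite form
$$Q=(1-q/4)(z_i-z_{i-1})^2+(q/4)(z_i+z_{i-1})^2.$$
If $Q\le10^{-4}q\ell^2$, then $|z_i|\le\ell/15$ throughout. The corresponding set of initial states has area $\asymp\ell^2\sqrt K$, and different itineraries give disjoint sets.

On these sets $1/2\le v_0\le3$, and
$$v_n-v_0=T\Gamma/h^2+O(\ell\sqrt K).$$
For large $C_0$, the hypotheses make both $T\sqrt K$ and $T/\ell$ large. Hence $\Delta H\ge cTK\ell\ge cT\ell^s$.

In case (a), $\ell\asymp h^{2/(1-s)}$ and there are $\asymp h/\ell^2$ itineraries, so the total area is at least $c$. In case (b) there are $\asymp1/h$ itineraries, so the total area is $\asymp h\sqrt K\asymp h^{(1+s)/2}$. ∎

For Lemma 13 we use two classical facts. The first is due to Rudin and Shapiro [21]: if $P$ is a power of two, there are signs $\varsigma_q$ with
$$\sup_t\Big|\sum_{q=P}^{2P-1}\varsigma_qe^{\mathrm iqt}\Big|\le\sqrt{2P}.$$
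The second is the finite-order form of backward error analysis, with constants supplied by Cauchy's estimates; see [2] and [16, Sections IX.3 and IX.7].

**Lemma 17 (Modified Hamiltonian).** *Let $\Psi_t(z)$ be holomorphic and bounded by $4$ for $z\in\mathbb C^2$ with $|z|\le3$ and complex $|t|\le1$. Suppose that it is real and area-preserving for real arguments, and that $\Psi_0=\mathrm{Id}$. Let $E_0$ be a Hamiltonian of the vector field $\partial_t\Psi_t|_{t=0}$. For every $M$ there are functions $E_1,\dots,E_M$, with $C^1$ norms at most $C_M$ on the real disc $|z|\le2$, such that $E^t=\sum_{j=0}^Mt^jE_j$ satisfies*
$$|E^t(\Psi_t(z))-E^t(z)|\le C_Mt^{M+1}$$
*for real $|z|\le1$ and $0<t\le1/C_M$. The constant $C_M$ depends only on $M$.*

*Proof of Lemma 13.* We superpose $P$ waves of slowly increasing wavelength. Each wave traps its own band of velocities, and the other waves average out on that band.

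*Step 1: the potential.* We may assume that $\delta$ is small in terms of $s$. Choose a power of two $P\asymp h^{-2(1+s)/3+\delta}$, and put $a=c_0h^sP^{-1/2}$ and $\lambda=a/10$. Since $s<1/2$, as $h\to0$ we have
$$a\ge ch^{(1+4s)/3},\quad Ph\to0,\quad P^2h\to\infty,\quad aP\to\infty,\quad P^2ha\asymp h^{3\delta/2}.\tag{20}$$
Take Rudin–Shapiro signs, at least half of which we may assume to be positive. In the coordinate $\zeta$ given by $1+\lambda x=e^{\lambda\zeta}$, set
$$F(x)=e^{\lambda\zeta}f(\zeta),\qquad f(\zeta)=-a\sum_{q=P}^{2P-1}\varsigma_q\sin\frac{2\pi q\zeta}{Ph}.$$
Then $|f|\le Cc_0h^s$, and Bernstein's inequality gives $|f'|\le Cc_0h^{s-1}$. Termwise integration gives a potential with $|U|\le CaPh=o(\lambda)$ on $[-1,5]$.

Multiply $U$ by a fixed cutoff that is supported in $(-1,5)$ and equals one on $[0,4]$. For small $c_0$ the result is in $\mathcal C_s^1$. The orbits below start near $[1,2]$ with velocity near $[1/2,1]$, so they stay in $[0,4]$.

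*Step 2: coordinates near one resonance.* Let $\zeta_i$ correspond to $y_i$, and put $u_i=(\zeta_i-\zeta_{i-1})/h$. Then (10) becomes $e^{\lambda hu_{i+1}}+e^{-\lambda hu_i}-2=\lambda h^2f(\zeta_i)$, so
$$u_{i+1}-u_i=hf(\zeta_i)-\tfrac12\lambda h(u_i^2+u_{i+1}^2)+O(\lambda^2h^2).$$
Fix $p\in[P,2P)$ with $\varsigma_p=1$, and put $\bar u=P/p$. Fix an integer $j_0$ with $\bar uhj_0\in[1,2]$. Define $\omega,\phi_i,\rho_i$ by
$$\omega^2=\frac{2\pi p^2ha}{\bar u},\qquad\zeta_i=\bar uh\Big(j_0+i+\frac{\phi_i}{2\pi}\Big),\qquad u_i=\bar u\Big(1+\frac{\omega\rho_i}{2\pi p}\Big).$$
By (20), $\omega\asymp h^{3\delta/4}$. The recursion now reads
$$\rho_{i+1}=\rho_i+\frac\omega p\big(g_i(\phi_i)+e_i\big),\qquad\phi_{i+1}=\phi_i+\frac\omega p\rho_{i+1},\tag{21}$$
where $|e_i|\le C/P$ as long as $|\rho_i|\le2$, and
$$g_i(\phi)=-\sum_q\varsigma_q\sin\Big(\frac qp\big(\phi+2\pi(j_0+i)\big)\Big)-\frac{\bar u^2}{10}.$$

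The functions $g_i$ are $p$-periodic in $i$. For $0\le j\le p$, put $G_j=p^{-1}\sum_{0\le i<j}g_i$. The integers $q$ are distinct modulo $p$, and only $q=p$ is divisible by $p$. Summing geometric series gives
$$|G_j(\phi)|\le C\log P\quad(\phi\in\mathbb C,\ |\phi|\le7),\qquad G_p(\phi)=-\sin\phi-\bar u^2/10.$$

*Step 3: trapping.* Let $\Psi^\omega$ be the map of $z=(\phi,\rho)$ obtained from $p$ steps of (21) with $e_i=0$. It is area-preserving, and it is entire in $(z,\omega)$ when $\omega$ is regarded as a free parameter. In terms of $\tilde\rho_i=\rho_i-\omega G_i(\phi_i)$, its steps are
$$\phi_{i+1}=\phi_i+\frac\omega p\big(\tilde\rho_i+\omega G_{i+1}(\phi_i)\big),\qquad\tilde\rho_{i+1}=\tilde\rho_i-\omega\big(G_{i+1}(\phi_{i+1})-G_{i+1}(\phi_i)\big).$$
For complex $|\omega|\le\omega_0:=1/\log P$, each step moves points of the complex ball of radius $5$ by at most $C|\omega|/p$. By Cauchy's estimates, it is $(1+C|\omega|/p)$-Lipschitz on the ball of radius $4$.

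It follows that $|\Psi^\omega(z)-z|\le C|\omega|$ for $|z|\le3$. For our value of $\omega$ and real $|z|\le1$, it also follows that (21) moves by $o(1)$ within one period, and that the errors $e_i$ change the result by $O(1/P)$.

The derivative of $\Psi^\omega$ at $\omega=0$ is $(\rho,G_p(\phi))$. This is the Hamiltonian vector field of
$$E(z)=\rho^2/2+1-\cos\phi+\bar u^2\phi/10.$$
Apply Lemma 17 with $t=\omega/\omega_0$ and $M$ large in terms of $\delta$. The function $\tilde E=E^t/\omega_0$ is $o(1)$-close to $E$ in $C^1$. While $|z|\le1$, it changes by $O(1/P)$ in each period of (21). There are $O(1/(Ph))$ periods, so by (20) its total change is $o(1)$.

Now $E\le0.015$ for $|z|\le1/10$, whereas $E\ge0.06$ for $1/2\le|z|\le1$. An orbit starting in $|z|\le1/10$ therefore cannot cross this annulus. In particular, $|\rho_i|\le1$ for all $i\le n$.

*Step 4: conclusion.* On such an orbit, $u_i=\bar u+O(1/P)$, and so $v_i=\bar u(1+\lambda y_i)+O(1/P)$. Since $y_n-y_0=\bar u+o(1)$ and $\lambda P\to\infty$, we get $v_n-v_0\ge\lambda/5$. As $|U|=o(\lambda)$, this gives $\Delta H\ge c\lambda\ge ch^{(1+4s)/3}$.

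For each pair $(p,j_0)$, the trapped initial states have area $\asymp h\omega/P$. These sets are disjoint, because the speeds $P/p$ are at least $1/(4P)$ apart and $\omega\to0$. There are $\asymp P/h$ pairs, so their union has probability at least $c\omega\ge ch^\delta$. ∎

### 3.5. Proof of Contractivity

*Proof of Lemma 9.* Introduce the increasing function
$$\omega(r)=\Big(\sum_{k\in\mathbb Z}\min(1,r^2k^2)|\hat g_k|^2\Big)^{1/2}.$$
By Parseval's identity, for any fixed nondegenerate bounded interval $I$,
$$\omega(r)^2\asymp\int_I\|g(\cdot+rz)-g\|_2^2\,dz.\tag{22}$$
Let $\|\cdot\|_*$ be the norm of $L^2(\mathbb T\times[-10,10],dx\,dv)$, with the mean square also taken over the stratified times. Comparing two velocities and using (22), we find
$$\omega(t)\le C\|g(x+tv)-\rho(x)\|_*\tag{23}$$
for every function $\rho$, random or not. Only velocities in $[-1,1]$ are needed for (23).

Put $e_j^2=E[\,\|g\|^2-\|\mathsf Kg\|^2\mid n=n_j]$. By orthogonality, $e_j^2$ is the mean square of $e^{-\Delta H/2}g(x')-\mathsf Kg(x)$. So by (7), for $n=n_j$,
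$$\|g(x')-\mathsf Kg(x)\|_*\le C\tilde e_j,\qquad\tilde e_j:=e_j+h^s\|g\|.\tag{24}$$

Let $j<J$, put $r=t_j^2$, and let $g_r$ be the part of $g$ with frequencies at most $1/r$. Then $\|g-g_r\|_2+r\|g_r'\|_2\le C\omega(r)$. Also $|x'-x-t_jv|\le r$, so
$$|g_r(x')-g_r(x+t_jv)|\le\int_{-r}^r|g_r'(x+t_jv+z)|\,dz.$$
Using volume preservation for $g-g_r$, we obtain $\|g(x')-g(x+t_jv)\|_*\le C\omega(r)$. With (23) and (24), this gives
$$\omega(t_j)\le C\big(\tilde e_j+\omega(t_{j+1})\big).\tag{25}$$

For a single step, we claim that $\omega(h)\le C\tilde e_J$. For Verlet, $x'=x+h(v+\frac h2F(x))$, and the claim follows from (23) and (24) after translating $v$.

For the stratified step, compare the endpoints $X$ and $X+Z$ produced by two velocities $v,\tilde v$ with the same $x$ and $u$. In the variables $y=x+uv$ and $\tilde y=x+u\tilde v$,
$$X=y+\Big(\frac hu-1\Big)(y-x)+h(h-u)F(y),\qquad Z=\frac hu(\tilde y-y)+h(h-u)\big(F(\tilde y)-F(y)\big).$$
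Restrict to $u\in[h/4,h/2]$, $|x-y|\le h$ and $\tilde y-y\in[h,1.1h]$. Both velocities then lie in $[-10,10]$.

For fixed $(y,\tilde y)$ and small $h$, the map $(u,x)\mapsto(Z,X)$ is smooth and injective, with Jacobian between $c$ and $C$. Its image contains $[2.5h,3.5h]\times[y-h/2,y+h/2]$. Since $dv\,d\tilde v=u^{-2}dy\,d\tilde y$, integrating out $y$ and $\tilde y$ and using (24) gives
$$\frac1h\int_{2.5h}^{3.5h}\|g(\cdot+Z)-g\|_2^2\,dZ\le C\tilde e_J^2.$$
The claim follows from (22).

Finally, $\mu(g)=0$ and $t_0\ge c$ imply $\|g\|\le C\omega(t_0)$. Iterating (25) yields
$$\|g\|\le C^{J+1}\big(\max_je_j+h^s\|g\|\big).$$
Here $C^{J+1}\le(\log(1/h))^C$, so the last term can be absorbed for small $h$. Since $\|g\|^2-E\|\mathsf Kg\|^2=(J+1)^{-1}\sum_je_j^2$, the lemma follows. ∎
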